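# Distribution-free simultaneous critical values for $t$-tests with a fixed number of arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ simultaneous $t$-tests when the sample size $n$ is fixed and each test has its own unknown sampling distribution. Given independent samples and a bound on their average second moment, we construct critical values that control the false discovery rate (FDR) and the tail probability of the false discovery proportion (FDTP) to within $2m^{-2}$, for every $n\ge2$. We then let $m\to\infty$, assuming that the empirical distribution of the sampling laws converges to a population of laws with densities, and that the proportion of nulls converges with it. Suppose this population lies in a model in which $d$ replicates identify the joint law of the mean and the data. If $n\ge 2d+2$, the procedure recovers the true null tail and the proportion of alternatives. Its critical values therefore converge to the oracle's whenever these are finite and regular. The procedure is not told the model and remains valid when the model is false. The number $2d+2$ cannot be lowered in general. For normal populations with unequal variances, three replicates suffice and two do not. The positive results extend to two-sample tests. For one-sample tests they also extend to the $k$-familywise error rate, under a variation bound on the null densities. No rates of convergence are claimed.

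## 1. Introduction

A gene expression study typically measures a very large number $m$ of genes on a small number $n$ of arrays. One $t$-statistic is computed for each gene, and a common critical value is chosen. Let $R$ be the number of rejections, $V$ the number of false rejections and $\mathrm{FDP}=V/\max(R,1)$. The usual criteria are the FDR of Benjamini and Hochberg [4], the FDTP and the $k$-familywise error rate ($k$-FWER):
$$E(\mathrm{FDP})\le\gamma,\qquad \Pr(\mathrm{FDP}\ge\alpha)\le\gamma,\qquad \Pr(V\ge k)\le\gamma .$$
Meeting them without waste requires the null distribution of the statistics and the proportion $\pi_1$ of alternatives. Both are unknown.

Cao and Kosorok [6] obtained critical values for all three criteria under moment conditions, using a normal approximation as $n\to\infty$. Their consistency result for $\pi_1$ also needs the standardized signals to diverge. They reported a loss of control at $n=20$, and listed small samples, the theory of estimating $\pi_1$ and sparse signals as open directions. Fan, Hall and Yao [9] and Liu and Shao [15] studied how large $m$ may be under normal and bootstrap calibration, again as $n\to\infty$.

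Methods for fixed $n$ rely on further assumptions. These include normality [13, 18], symmetry or another invariance [1, 12], and the assumption that nearly all hypotheses are null [8, 9, 16]. If all genes share one error law up to location and scale, that law can, under conditions, be reconstructed from the residuals [23]. In each case the guarantee depends on the assumption being true.

This paper asks what is lost when such assumptions are dropped and $n$ stays fixed. A few observations say little about the distribution of one gene, and different genes may have unrelated distributions, so one would expect a permanent loss. We show that there is often no asymptotic loss at all. The pooled distribution of the rows can rule out every explanation of the data, inside or outside the model, that would produce more false discoveries.

Our contributions are as follows.

1. We give FDR and FDTP critical values with finite-sample guarantees. They require only independent rows, i.i.d. observations within each row and a bound on the average second moment.
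2. Under the convergence condition (A) below, these critical values attain the oracle limit with $2d+2$ arrays, simultaneously for all models that are identifiable from $d$ arrays. The bound is sharp for each $d$.
3. For the normal model with unequal variances, the exact requirement is three arrays.
4. In the same circumstances, $\pi_1$ is estimated consistently with $n$ fixed. With a variation bound on the null densities and a positive proportion of nulls, the $k$-FWER is asymptotically exact.

The closest earlier result is due to Vandermeulen and Scott [20]. They showed that a mixture of $K$ laws is determined among all finite mixtures by groups of $2K$ observations, and by groups of four if the laws are linearly independent. Our second result allows a continuum of laws, as gene-specific means and variances require. Its proof adapts the flat extension idea of Curto and Fialkow [7]. Our third result is related to two characterizations of normality: that of Zinger [22], for a single law and at least six observations, and that of Smith [17], for mixtures and an infinite sequence. Maximizing over a confidence set follows Berger and Boos [5] and Ignatiadis and Wager [14]. The use of an envelope for $V$ follows Genovese and Wasserman [11].

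Section 2 treats one-sample tests, Section 3 treats two-sample tests and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. One-sample $t$-test

We first define the procedure and identify its limit. We then give conditions under which this limit is the oracle's. The last three subsections concern $\pi_1$, the $k$-FWER and general rejection regions.

### 2.1. Basic framework

Fix $n\ge2$ and $\alpha,\gamma\in(0,1)$. The rows $X_i=(X_{i1},\dots,X_{in})$, $1\le i\le m$, are independent. The entries of row $i$ are i.i.d. with an unknown law $P_i$ of mean $\mu_i$. The $i$th null hypothesis is $\mu_i=0$. There are $m_0$ nulls and $m_1=m-m_0$ alternatives. We assume that, for a known $B$,
$$\frac1m\sum_{i=1}^m\int x^2\,dP_i(x)\le B. \tag{2.1}$$
Some restriction on the tails is unavoidable in inference about means [2].

Let $T_i=\sqrt n\,\bar X_i/S_i$, where $\bar X_i$ and $S_i^2$ are the sample mean and variance. We set $|T_i|=\infty$ if $S_i=0$, so that $\{|T|\ge t\}$ is a closed subset of $\mathbb R^n$. Put $R(t)=\#\{i:|T_i|\ge t\}$.

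Let $\mathcal P$ be the space of laws on $\mathbb R$ with finite mean $\mu(P)$, equipped with the Wasserstein metric $W_1$. A *population* is a Borel probability measure $\Lambda$ on $\mathcal P$. Its second moment is $\iint x^2\,dP\,d\Lambda$. For Borel $A\subset\mathbb R^n$, define
$$M_\Lambda(A)=\int P^n(A)\,d\Lambda(P),\qquad v_\Lambda(A)=\int_{\{\mu(P)=0\}}P^n(A)\,d\Lambda(P).$$
Thus $M_\Lambda$ is the law of a randomly chosen row, and $v_\Lambda$ is the part of it contributed by nulls. We abbreviate $v_\Lambda(\{|T|\ge t\})$ to $v_\Lambda(t)$, and do the same for other set functions. The actual population is $\Lambda_m=m^{-1}\sum_i\delta_{P_i}$. With $v_m=v_{\Lambda_m}$, the expected number of false rejections at cut-off $t$ is $mv_m(t)$.

For laws $M,M'$ on $\mathbb R^n$, let $\rho(M,M')$ be the $L^2$ distance between their characteristic functions with respect to the standard normal law on $\mathbb R^n$. Let $\hat M_m$ be the empirical law of the rows, and set
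$$\mathcal C_m=\Big\{\Lambda:\ \iint x^2\,dP\,d\Lambda\le B,\quad \rho(M_\Lambda,\hat M_m)\le \frac{1+2\sqrt{\log m}}{\sqrt m}\Big\},\qquad \hat v(A)=\sup_{\Lambda\in\mathcal C_m}v_\Lambda(A). \tag{2.2}$$
We put $\hat v\equiv1$ if $\mathcal C_m$ is empty. Probabilities involving such suprema may be read as outer probabilities.

For $\beta\in(0,1)$ and an integer $j\ge1$, let $x_j(\beta)\in(0,j)$ solve
$$e^{j-x}(x/j)^j=\frac{\beta}{j(j+1)} .$$
Then $x_j(\beta)/j\to1$ whenever $j\to\infty$ and $j^{-1}\log(1/\beta)\to0$. The admissible cut-offs are
$$\mathcal T^{fdtp}=\{t\ge0:\ R(t)\ge1,\ m\hat v(t)\le x_{\lceil\alpha R(t)\rceil}(\gamma)\},$$
$$\mathcal T^{fdr}=\{t\ge0:\ R(t)\ge1,\ m\hat v(t)\le x_{\lceil\gamma R(t)\rceil}(m^{-2})\}.$$
We reject hypothesis $i$ if $|T_i|\ge t$ for some admissible $t$. The critical values $\hat t^{fdtp}$ and $\hat t^{fdr}$ are the infima of these sets, with $\inf\emptyset=\infty$.

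**Theorem 2.1.** *Let $m,n\ge2$, and let $P_1,\dots,P_m$ be any laws satisfying (2.1).*

*(i) The procedure based on $\mathcal T^{fdtp}$ has $\Pr(\mathrm{FDP}\ge\alpha)\le\gamma+m^{-2}$.*

*(ii) The procedure based on $\mathcal T^{fdr}$ has $\mathrm{FDR}\le\gamma+2m^{-2}$.*

To study power, we let $m\to\infty$ under the following condition.

**(A)** Inequality (2.1) holds for all large $m$. The populations $\Lambda_m$ converge weakly to a population $\Lambda$, and $m_0/m\to\pi_0:=\Lambda\{\mu=0\}$. Moreover, $\Lambda$-almost every law has a density.

We write $\pi_1=1-\pi_0$, $M=M_\Lambda$, $v=v_\Lambda$ and $p(t)=M(|T|\ge t)$. The functions $p$ and $v$ are continuous. Also $p(t)>0$ for every $t$, since with positive probability all entries of a row fall close to one non-zero point.

**Remark 2.1.** Condition (A) covers the two-state hidden model of [6]. Let $(H_i)$ be any binary process with $m^{-1}\sum_{i\le m}H_i\to\pi_1$ a.s. Given $(H_i)$, draw the $P_i$ independently from a null or an alternative population, each with densities and finite second moment. By the strong law, (A) holds almost surely if $B$ exceeds the second moment of $\Lambda$. Our results then apply conditionally on $(P_i)$.

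In this model, $B$ may be replaced by twice the average of the $X_{ij}^2$ in all almost sure statements. Their proofs use only that this quantity stays bounded and eventually satisfies (2.1).

Populations with the same row law cannot be told apart. The relevant benchmark is therefore
$$\bar v(A)=\sup\{v_{\Lambda'}(A):\ M_{\Lambda'}=M_\Lambda\},$$
where $\Lambda'$ ranges over *all* populations. We call $\Lambda$ **calibrable** at sample size $n$ if $\bar v(A)=v(A)$ for every Borel set $A$.

**Theorem 2.2.** *Assume (A). Let $(\hat t,a)$ denote either $(\hat t^{fdtp},\alpha)$ or $(\hat t^{fdr},\gamma)$.*

*(i) Almost surely, $\limsup\hat v(A)\le\bar v(A)$ for every closed $A$, and*
$$\limsup\hat t\le\inf\{t:\bar v(t)<a\,p(t)\}.$$

*(ii) Consider any rule for choosing a cut-off that has $\limsup\mathrm{FDR}\le a$ whenever the $P_i$ are i.i.d. from a population with second moment at most $B$. If its cut-off converges in probability to $t<\infty$ under i.i.d. sampling from $\Lambda$, then $\bar v(t)\le a\,p(t)$.*

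*(iii) If $\Lambda$ is calibrable, then $\sup_t|\hat v(t)-v(t)|\to0$ a.s. Suppose also that $a<\pi_0$ and that the oracle critical value is finite and regular, meaning that*
$$t^*:=\inf\{t:v(t)\le a\,p(t)\}=\inf\{t:v(t)<a\,p(t)\}<\infty .$$
*Then $\hat t\to t^*$ and $\mathrm{FDP}\to a$ a.s.*

The gap between $\bar v$ and $v$ is thus the cost of being distribution-free. The main question is whether it can vanish for fixed $n$.

### 2.2. Main results

A *model* is a Borel set $\mathcal M\subset\mathcal P$. Draw $P$ from a population and, given $P$, let $Z_1,Z_2,\dots$ be i.i.d. from $P$. We call $\mathcal M$ **$d$-identifiable** if, among populations carried by $\mathcal M$, the law of $(Z_1,\dots,Z_d)$ determines the law of $(\mu(P),Z_1,\dots,Z_d)$.

This is what a statistician who trusts $\mathcal M$ needs for empirical Bayes inference about the means from $d$ arrays. It says nothing about populations outside $\mathcal M$.

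**Theorem 2.3.** *Let $d\ge1$.*

*(i) Let $\Lambda$ have finite second moment and be carried by some $d$-identifiable model. Suppose $n\ge2d+2$. Then every population $\Lambda'$ with $M_{\Lambda'}=M_\Lambda$ gives $(\mu(P),Z_1,\dots,Z_n)$ the same law as $\Lambda$ does. In particular, $\Lambda$ is calibrable.*

*(ii) There is a population of densities on $[-1,1]$, carried by a $d$-identifiable model, such that whenever $2\le n\le2d+1$,*
$$v(t)=0\quad\text{and}\quad\bar v(t)\ge2^{-n-1}p(t)\qquad\text{for all }t.$$

The procedure (2.2) involves neither $\mathcal M$ nor $d$, and its $t$-statistics use all $n$ arrays. In part (ii), an oracle can reject every hypothesis, whereas no finite limiting cut-off is valid without a model at levels below $2^{-n-1}$.

The next proposition lists some models to which part (i) applies. Its first part is classical [3].

**Proposition 2.1.**

*(a) Consider an exponential family $c(\theta)h(x)e^{\theta\cdot s(x)}$, $\theta\in\Theta\subset\mathbb R^d$, with finite means. Suppose that on some open interval $h>0$, $s$ is continuously differentiable, and $1,s_1,\dots,s_d$ are linearly independent. Then the family is $d$-identifiable.*

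*(b) Let $F$ be non-degenerate, with mean zero and all moments finite. The laws of $\mu+\sigma\epsilon$, where $\epsilon\sim F$ and $(\mu,\sigma)$ ranges over a compact subset of $\mathbb R\times(0,\infty)$, form a $2$-identifiable model.*

*(c) Let $F$ have a density, mean zero, variance one and a characteristic function that vanishes on no interval. Then its entire location–scale family is $3$-identifiable.*

*(d) Any finite union of families as in (c) is $d$-identifiable for some finite $d$.*

For example, eight arrays suffice if the errors happen to share a Laplace, centred exponential or finite-variance Student shape. Six suffice for a gamma family with a common origin and gene-specific scale and skewness.

The normal family is $2$-identifiable, so Theorem 2.3 gives six arrays for it. A different argument gives the exact number.

**Theorem 2.4.**

*(i) Let $\Lambda$ be any population of normal laws, and let $n\ge3$. If a population $\Lambda'$ satisfies $M_{\Lambda'}=M_\Lambda$, then $\Lambda'=\Lambda$. In particular, $\Lambda$ is calibrable.*

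*(ii) Let $n=2$. For every $\pi_0\in[0,1)$ there is a finitely supported population of normal laws, with null proportion $\pi_0$, such that $\bar v(t)>v(t)$ for all $t$.*

Consequently, with triplicates and under the conditions of Theorem 2.2(iii), assuming normality does not improve the limiting critical value even when the assumption is correct.

**Remark 2.2.** These conclusions are stable. Suppose populations with second moments at most $B$ converge to a calibrable $\Lambda$. By Lemma A.2, the upper limit of their benchmarks $\bar v(t)$ is at most $v_\Lambda(t)$.

### 2.3. Estimating $\pi_1$

Define $\hat\pi_1=1-\hat v(\mathbb R^n)$. The following result does not require the alternative means to be large or to be bounded away from zero.

**Theorem 2.5.**

*(i) Under (2.1), $\Pr(\hat\pi_1>m_1/m)\le m^{-2}$. If (A) holds and $\Lambda$ is calibrable, then $\hat\pi_1\to\pi_1$ a.s.*

*(ii) For every population with finite second moment and every $d\ge1$,*
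$$\pi_1\ \ge\ \sup_h\frac{\{E[Z_1\,h(Z_3,\dots,Z_{d+2})]\}^2}{E[Z_1Z_2\,h(Z_3,\dots,Z_{d+2})\,h(Z_{d+3},\dots,Z_{2d+2})]} ,$$
*where $h$ ranges over bounded real Borel functions and $0/0=0$. Equality holds if the population is carried by a $d$-identifiable model.*

When $n\ge2d+2$, both expectations in (ii) can be estimated by averages over the rows.

### 2.4. The $k$-FWER and sparse signals

The $k$-FWER involves tail probabilities of order $1/m$, so absolute accuracy of $\hat v$ is not enough. Let $\mathcal D_L$ be the class of mean-zero laws with a density $f$ such that $xf(x)$ has total variation at most $L$. This class is nonparametric and invariant under scaling.

It contains every centred log-concave density when $L\ge2e$. Indeed, such a density has $\sup f\le ef(0)$ by [10], so $|x|f(x)$ is at most $e$ times the mass between $0$ and $x$. Moreover, $|x|f(x)$ is unimodal on each half-line.

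In this subsection, we restrict $\mathcal C_m$ to populations whose null laws lie in $\mathcal D_L$. Choose $\theta$ so that $\Pr(\mathrm{Poisson}(\theta)\ge k)=\gamma$, and use the admissible set
$$\mathcal T^{k\text{-}FWER}=\{t\ge0:\ m\hat v(t)\le\theta\}.$$

**Theorem 2.6.** *Assume (A) with $\pi_0>0$, and suppose that all true null laws lie in $\mathcal D_L$ for a known $L$. Fix $k\ge1$. Then $\limsup\Pr(V\ge k)\le\gamma$. If $\Lambda$ is calibrable, then $\Pr(V\ge k)\to\gamma$ and*
$$\sup_{0\le t<\infty}\Big|\frac{\hat v(t)}{v_m(t)}-1\Big|\to0\qquad\text{a.s.} \tag{2.3}$$

**Remark 2.3.** In the sparse case $\pi_1=0$, we have $\bar v\le M=v$. Hence (2.3) holds for every $n\ge2$, with no model for the population. This case is close in spirit to the tail extrapolation of [16]. Theorems 2.3 and 2.4 are needed when the alternatives form a positive proportion.

### 2.5. Other rejection regions

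A threshold on $|T|$ need not be the most powerful rule [19]. Let $A_1,A_2,\dots$ enumerate the finite unions of closed rational boxes in $\mathbb R^n$, and put $R(A)=\#\{i:X_i\in A\}$. Among those $A\in\{A_1,\dots,A_m\}$ that satisfy
$$m\hat v(A)+\sqrt{2m\log m}\le\alpha R(A), \tag{2.4}$$
choose one that maximizes $R(A)$, and reject the rows lying in it. Reject nothing if there is no such set.

**Theorem 2.7.** *Under (2.1), this rule has $\Pr(\mathrm{FDP}>\alpha)\le2m^{-2}$. If (A) holds and $\Lambda$ is calibrable, then almost surely*
$$\liminf\frac{R-V}{m}\ge\sup\{M(A)-v(A):\ A\text{ Borel},\ v(A)<\alpha M(A)\},$$
*where $\sup\emptyset=0$.*

The right-hand side is the best yield of true discoveries from a rejection region chosen with knowledge of $\Lambda$ and having limiting FDP below $\alpha$.

## 3. Two-sample $t$-test

### 3.1. Basic set-up

Gene $i$ now has two independent samples, of fixed sizes $n_1,n_2\ge2$, from unknown laws $P_i$ and $Q_i$. The null hypothesis is that their means agree. Their variances and shapes may differ. We use
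$$T_i^*=\frac{\bar X_i-\bar Y_i}{\sqrt{S_{1i}^2/n_1+S_{2i}^2/n_2}},$$
with $|T_i^*|=\infty$ if the denominator vanishes.

A population is now a law on $\mathcal P\times\mathcal P$. In the definitions of Section 2, replace $P^n$ by $P^{n_1}\otimes Q^{n_2}$, the mean $\mu(P)$ by $\mu(P)-\mu(Q)$, and $\int x^2dP$ by $\int x^2d(P+Q)$. In (A), both laws are required to have densities. The term $d$-identifiable refers to $d$ observations from each group.

### 3.2. Main result

**Theorem 3.1.** *With these substitutions, Theorems 2.1, 2.2, 2.5(i) and 2.7 hold for two-sample tests. A population with finite second moment is calibrable in each of the following cases:*

*(i) it is carried by a $d$-identifiable model, and $\min(n_1,n_2)\ge2d+2$;*

*(ii) it is carried by pairs of normal laws, and $\min(n_1,n_2)\ge3$.*

Part (ii) covers the Behrens–Fisher problem with three arrays per group. The variance ratio may vary from gene to gene and may be related to the size of the effect.

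## 4. Concluding remarks and discussion

A model for the errors usually supplies both the validity and the power of a multiple testing procedure. When the number of tests is very large, these roles can be separated. Validity follows from independence and a moment bound. Oracle power follows if some identifiable model happens to hold, provided there are twice as many arrays as that model needs, plus two.

The power results are qualitative. We prove no rate, and convergence may be very slow because deconvolution is involved. The supremum in (2.2) is an infinite-dimensional convex program, for which we give neither an algorithm nor a numerical study. We also use independence between rows, conditionally on their laws. Finally, although $2d+2$ is sharp over all models, Theorem 2.4 shows that a particular model may need fewer arrays. We have not determined the exact number for a general location–scale family.

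## Appendix: Proofs of main results

### A.1. Preliminary lemmas

**Lemma A.1.** *Under (2.1), $\Pr(\Lambda_m\notin\mathcal C_m)\le m^{-2}$. When $\Lambda_m\in\mathcal C_m$, we have $\hat v\ge v_m$.*

*Proof.* The empirical characteristic function is unbiased for that of $M_{\Lambda_m}$, and has variance at most $1/m$ at each point. Hence $E\rho(\hat M_m,M_{\Lambda_m})\le m^{-1/2}$. Changing one row changes this distance by at most $2/m$. By the bounded differences inequality, it exceeds its mean by $s$ with probability at most $e^{-ms^2/2}$. Take $s=2\sqrt{(\log m)/m}$. The last assertion follows from (2.2). ∎

**Lemma A.2.** *Let $A\subset\mathbb R^n$ be closed.*

*(i) If $\Lambda_j'\to\Lambda'$ weakly, then $\rho(M_{\Lambda_j'},M_{\Lambda'})\to0$ and $\limsup v_{\Lambda_j'}(A)\le v_{\Lambda'}(A)$.*

*(ii) If the $\Lambda_j'$ have second moments at most $B$ and $\rho(M_{\Lambda_j'},M_\Lambda)\to0$, then $\limsup v_{\Lambda_j'}(A)\le\bar v(A)$.*

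*Proof.* At each point, the characteristic function of $P^n$ is bounded and continuous in $P$. Dominated convergence gives the first claim. The set $\{\mu=0\}$ is closed for $W_1$, and $P\mapsto P^n(A)$ is upper semicontinuous. Thus $1\{\mu(P)=0\}P^n(A)$ is bounded and upper semicontinuous, and the portmanteau theorem completes (i).

The sets $\{P:\int x^2dP\le K\}$ are compact for $W_1$. By Markov's inequality, the sequence in (ii) is tight. By (i), each of its limit points $\Lambda'$ satisfies $M_{\Lambda'}=M_\Lambda$. Apply (i) again along a convergent subsequence that attains the upper limit. ∎

The next lemma is a uniform version of a known tail formula; see [21] and the references there.

**Lemma A.3.** *There are constants $c_n>0$ and $C=C(n,L)$ such that, for every $P\in\mathcal D_L$ with density $f$ and every $t\ge2n$,*
$$\Big|t^{n-1}P^n(|T|\ge t)-c_n\int|y|^{n-1}f(y)^n\,dy\Big|\le\frac Ct .$$
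*The integral is at most $L^{n-1}$.*

*Proof.* Substitute $x_j=y(1+w_j)$, where $\sum_jw_j=0$. Then $dx=\sqrt n\,|y|^{n-1}dy\,dw$ and $|T|=\sqrt{n(n-1)}/|w|$. Therefore
$$P^n(|T|\ge t)=\sqrt n\int_{|w|\le\sqrt{n(n-1)}/t}I(w)\,dw,\qquad I(w)=\int|y|^{n-1}\prod_jf\big(y(1+w_j)\big)\,dy .$$
Let $g(y)=yf(y)$. It has bounded variation and $f$ is integrable, so $g$ tends to zero at infinity and $|g|\le L$. This gives $I(0)\le L^{n-1}$. For $|w|\le1/2$,
$$I(w)=\prod_j(1+w_j)^{-1}\int\prod_j\big|g\big(y(1+w_j)\big)\big|\,\frac{dy}{|y|}.$$
On each half-line, dilation is a translation of $\log|y|$. The variation bound therefore gives
$$\int\big|g\big(y(1+w_j)\big)-g(y)\big|\frac{dy}{|y|}\le L\,|\log(1+w_j)| .$$
Replacing the factors one at a time yields $|I(w)-I(0)|\le C|w|$. Integrate this over the $(n-1)$-dimensional ball. ∎

### A.2. Proof of Theorem 2.1

Fix $\beta$, and let $U_j=\{s\in[0,\infty]:mv_m(s)\le x_j(\beta)\}$. This is a non-random upper interval, possibly empty. Let $N_j$ count the nulls with $|T_i|\in U_j$. It is a sum of independent indicators with mean at most $x_j(\beta)$; if $U_j$ is open on the left, this follows by a monotone limit. Chernoff's inequality gives $\Pr(N_j\ge j)\le\beta/\{j(j+1)\}$. Hence
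$$\Pr(N_j\ge j\text{ for some }j\ge1)\le\beta .$$

For (i), take $\beta=\gamma$, and suppose that $\Lambda_m\in\mathcal C_m$ and $\mathrm{FDP}\ge\alpha$. The rejection set equals $\{i:|T_i|\ge t\}$ for some admissible $t$. Put $j=\lceil\alpha R(t)\rceil$. Then $V\ge j$ and $mv_m(t)\le m\hat v(t)\le x_j(\gamma)$, so $N_j\ge j$. Together with Lemma A.1, this proves (i).

For (ii), the same argument gives $\Pr(\mathrm{FDP}\ge\gamma)\le2m^{-2}$. Now use $\mathrm{FDP}\le1$. ∎

### A.3. Proof of Theorem 2.2

By Lemma A.1 and the Borel–Cantelli lemma, almost surely $\Lambda_m\in\mathcal C_m$ for all large $m$. We work on this event. Lemma A.2(i) and the triangle inequality give
$$\rho(\hat M_m,M)\to0,\qquad\sup_{\Lambda'\in\mathcal C_m}\rho(M_{\Lambda'},M)\to0 .$$
The first limit implies that $\hat M_m\to M$ weakly. Since $M$ has a density, $R(t)/m\to p(t)$ uniformly in $t$. The second limit and Lemma A.2(ii) give $\limsup\hat v(A)\le\bar v(A)$ for closed $A$.

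Suppose $\bar v(t)<a\,p(t)$. The bound $x_{\lceil aR(t)\rceil}$ in the definition of admissibility equals $m\{a\,p(t)+o(1)\}$. Thus $t$ is eventually admissible, which proves (i).

For (ii), let $M_{\Lambda'}=M$. Then $\Lambda'$ has the same second moment as $\Lambda$, which is at most $B$ by lower semicontinuity. Under i.i.d. sampling from either population, the rows are i.i.d. with law $M$. The cut-off therefore also tends to $t$ under $\Lambda'$. The measure $v_{\Lambda'}\le M$ has a density, so the law of large numbers gives $\mathrm{FDP}\to v_{\Lambda'}(t)/p(t)$ in probability. This limit is at most $a$. Take the supremum over $\Lambda'$.

For (iii), Lemma A.2(i) gives $\limsup v_m(A)\le v(A)$ for closed $A$, and the total masses converge by (A). Hence $v_m\to v$ weakly, and $v_m(t)\to v(t)$ for each $t$. Since $\hat v\ge v_m$ and $\bar v=v$, part (i) gives $\hat v(t)\to v(t)$. The convergence is uniform, because the functions are monotone and $v$ is continuous and vanishes at infinity.

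Part (i) gives $\limsup\hat t\le t^*$. We have $t^*>0$ because $a<\pi_0$. On $[0,t^*-\varepsilon]$, the continuous function $v-ap$ is bounded below by a positive constant. Admissibility requires $m\hat v(t)\le aR(t)+1$, which therefore eventually fails throughout this interval. Thus $\hat t\to t^*$.

Finally, by Hoeffding's inequality and monotonicity, the number of nulls with $|T_i|\ge t$, divided by $m$, converges to $v(t)$ uniformly a.s. Hence $\mathrm{FDP}\to v(t^*)/p(t^*)=a$. ∎

### A.4. Proof of Theorem 2.3

Let $\mathcal Q_l$ be the space of functions $q(P)=\int h\,dP^l$, with $h$ a bounded complex Borel function on $\mathbb R^l$. The product of members of $\mathcal Q_l$ and $\mathcal Q_{l'}$ lies in $\mathcal Q_{l+l'}$. If $M_{\Lambda'}=M_\Lambda$, each member of $\mathcal Q_n$ has the same integral under both populations.

*Proof of (i).* We first approximate functions of the mean within the model, and then show that the approximation also holds under $\Lambda'$.

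**Step 1.** The measure $d\Lambda^*=(1+\mu^2)\,d\Lambda$ is finite. Let $\mathcal V$ be the closure of $\mathcal Q_d$ in $L^2(\Lambda^*)$. We claim that
$$b(\mu)\,q\in\mathcal V\qquad\text{for every }q\in\mathcal Q_d\text{ and every bounded Borel }b. \tag{A.1}$$
Let $g\perp\mathcal V$, and let $H$ be the real or the imaginary part of the finite measure $\bar g\,d\Lambda^*$. Then $H$ is carried by $\mathcal M$, and $\int P^d\,dH(P)=0$.

If $H\neq0$, its positive and negative parts have equal mass. After normalization, they are two populations on $\mathcal M$ with the same law of $(Z_1,\dots,Z_d)$. By $d$-identifiability, they have the same law of $(\mu,Z_1,\dots,Z_d)$. Hence $\int b(\mu)q\,dH=0$. It follows that $b(\mu)q\perp g$, which proves (A.1).

**Step 2.** Fix $q\in\mathcal Q_d$ and $z\in\mathbb C\setminus\mathbb R$. By (A.1), there are $q_j\in\mathcal Q_d$ converging to $q/(\mu-z)$ in $L^2(\Lambda^*)$. Consequently,
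$$\int|(\mu-z)q_j-q|^2\,d\Lambda\to0 . \tag{A.2}$$
Let $h_j$ and $h$ be kernels for $q_j$ and $q$, and put
$$K_j(x_1,\dots,x_{d+1})=(x_1-z)\,h_j(x_2,\dots,x_{d+1})-h(x_2,\dots,x_{d+1}).$$
By conditional independence, the integral in (A.2) equals
$$E\Big[K_j(Z_1,\dots,Z_{d+1})\,\overline{K_j(Z_{d+2},\dots,Z_{2d+2})}\Big].$$
This expectation converges absolutely because $EZ_1^2<\infty$. It depends only on $M_\Lambda$ because $n\ge2d+2$. Therefore (A.2) also holds with $\Lambda'$ in place of $\Lambda$. Since $|\mu-z|\ge|\operatorname{Im}z|$, we obtain
$$q_j\to\frac q{\mu-z}\qquad\text{in both }L^2(\Lambda)\text{ and }L^2(\Lambda').$$

**Step 3.** For $q'\in\mathcal Q_{n-d}$, the product $q_jq'$ lies in $\mathcal Q_n$, so its integrals under $\Lambda$ and $\Lambda'$ agree. Since $q'$ is bounded, letting $j\to\infty$ gives
$$\int\frac{qq'}{\mu-z}\,d\Lambda=\int\frac{qq'}{\mu-z}\,d\Lambda',\qquad z\in\mathbb C\setminus\mathbb R .$$
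Take $q=P^d(A)$ and $q'=P^{n-d}(A')$. A finite measure is determined by its Stieltjes transform. Thus, for every Borel $E\subset\mathbb R$, the two populations give the same probability to
$$\{\mu\in E,\ (Z_1,\dots,Z_n)\in A\times A'\}.$$
These events determine the joint law. Restricting it to $\mu=0$ gives $v_{\Lambda'}=v_\Lambda$.

*Proof of (ii).* For $u\in[0,1]$, let $P_u$ have density $(1+ux)/2$ on $[-1,1]$. Its mean is $u/3$. Let $\nu'=\frac12\delta_0+\frac12\mathrm{Unif}[0,1]$, and let $\nu$ be the Gauss quadrature rule for $\nu'$ with $d+1$ nodes. The nodes lie in $(0,1)$, the weights are positive, and $\nu$ and $\nu'$ have the same moments up to order $2d+1$.

Let $\Lambda$ and $\Lambda'$ be the laws of $P_u$ under $\nu$ and $\nu'$. The $d+1$ laws that carry $\Lambda$ form a $d$-identifiable model. Indeed, the numbers $E(Z_1\cdots Z_l)=E(u/3)^l$, $0\le l\le d$, determine the weights through a Vandermonde system.

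The density of $P_u^n$ is a polynomial of degree at most $n$ in $u$. Hence $M_{\Lambda'}=M_\Lambda$ for $n\le2d+1$. Now $v_\Lambda=0$, whereas $v_{\Lambda'}=\frac12P_0^n$. Since $P_u\le2P_0$, we have $M_\Lambda\le2^nP_0^n$, and the claim follows. ∎

### A.5. Proof of Proposition 2.1

In each case, let $H$ be a finite signed measure on the model with $\int P^d\,dH=0$. It suffices to show that $H=0$.

(a) The derivatives $s'(x)$ span $\mathbb R^d$. The map $(x_1,\dots,x_d)\mapsto\sum_js(x_j)$ is therefore a diffeomorphism near some point. It follows that the Laplace transform of $c(\theta)^dH(d\theta)$ converges absolutely and vanishes almost everywhere on an open set. By convexity of the domain of absolute convergence and by continuity, it converges and vanishes throughout that set. Uniqueness of Laplace transforms gives $H=0$.

(b) Let $\epsilon_1,\epsilon_2$ be independent with law $F$. For integers $j,l\ge0$, integrating $x_1^j|x_1-x_2|^l$ gives
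$$\sum_{r=0}^j\binom jr E\big(\epsilon_1^r|\epsilon_1-\epsilon_2|^l\big)\int\mu^{j-r}\sigma^{l+r}\,dH=0 .$$
The coefficient for $r=0$ is positive. By induction on $j$, all moments of $H$ vanish. Since $H$ has compact support, $H=0$.

(c) Let $\varphi$ be the characteristic function of $F$. Evaluating the Fourier transform of $\int P^3dH$ at $(s,u,-u)$ gives
$$\int|\varphi(\sigma u)|^2\,\nu_s(d\sigma)=0\quad\text{for all }u,\qquad\text{where }\ \nu_s(d\sigma)=\varphi(\sigma s)\int_\mu e^{i\mu s}H(d\mu,d\sigma).$$
Thus the scale mixture of $D=\epsilon_1-\epsilon_2$ with respect to $\nu_s$ vanishes, and so
$$E|D|^{iy}\int\sigma^{iy}\,d\nu_s=0\qquad\text{for all real }y.$$
The function $E|D|^z$ is holomorphic for $0<\operatorname{Re}z<2$, continuous up to the imaginary axis, and not identically zero. By the reflection principle, it vanishes on no segment of that axis. Hence $\int\sigma^{iy}d\nu_s=0$ for a dense set of $y$, and $\nu_s=0$.

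Disintegrate $H=H_\sigma(d\mu)\lambda(d\sigma)$, where $\lambda$ is the $\sigma$-marginal of $|H|$. For $\lambda$-almost every $\sigma$, we have $\varphi(\sigma s)\int e^{i\mu s}dH_\sigma=0$ for all rational $s$, and hence for all $s$. Since $\varphi$ is non-zero on a dense set, $H_\sigma=0$.

(d) Let $F_1,\dots,F_K$ be the distinct standardized shapes. In a sample of size $l$ from the $j$th family, the law of the first studentized residual is free of location and scale, and tends to $F_j$ as $l\to\infty$. Fix $l$ so large that these $K$ laws are distinct.

For $j\ne j'$, some real member of $\mathcal Q_l$ then equals $1$ on the $j$th family and $0$ on the $j'$th. Multiplying over $j'$ shows that the indicator of the $j$th family agrees on the union with a member of $\mathcal Q_{l(K-1)}$. Take $d=l(K-1)+3$. The restriction $H_j$ of $H$ to the $j$th family satisfies $\int P^3dH_j=0$, and (c) applies. ∎

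### A.6. Proof of Theorem 2.4

*Proof of (i).* Let $\phi$ be the standard normal density and $\omega=e^{2\pi i/3}$. For any law $P$ and $z\in\mathbb C$, define
$$f_P(z)=\int\phi(z-x)\,dP(x),\qquad G_P(z)=f_P(z)\,f_P(\omega z)\,f_P(\omega^2z).$$
The function $f_P$ is entire, with $|f_P(z)|\le e^{|z|^2/2}$. On the real line it is the density of $P*N(0,1)$. For real $t$, the points $\omega t$ and $\omega^2t$ are conjugate, so
$$G_P(t)=f_P(t)\,|f_P(\omega t)|^2\ge0 . \tag{A.3}$$

If $P=N(\mu,\sigma^2)$, then $f_P$ is the $N(\mu,\sigma^2+1)$ density. Because $\sum_{j=0}^2(\omega^jt-\mu)^2=3\mu^2$, we get $G_P(t)=f_P(0)^3\le1$ for all $t$.

For fixed $t$, the map $P\mapsto G_P(t)$ belongs to $\mathcal Q_3$. Therefore
$$\int G_P(t)\,d\Lambda'(P)=\int G_P(t)\,d\Lambda(P)\le1,\qquad t\in\mathbb R .$$
By (A.3) and Tonelli's theorem, $\Lambda'$-almost every $P$ satisfies
$$\int_{\mathbb R}\frac{G_P(t)}{1+t^2}\,dt<\infty . \tag{A.4}$$

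Fix such a $P$. Since $G_P(\omega z)=G_P(z)$, we can write $G_P(z)=g(z^3)$, where $g$ is entire of order at most $2/3$. Its primitive $g_1(w)=\int_0^wg$ also has order at most $2/3$. For real $w=s^3$, (A.3) and (A.4) give
$$|g_1(w)|=3\Big|\int_0^st^2G_P(t)\,dt\Big|\le C_P(1+|w|)^{4/3}.$$

Apply the Phragmén–Lindelöf theorem to $g_1(w)/(w+i)^{4/3}$ in the upper half-plane and to $g_1(w)/(w-i)^{4/3}$ in the lower half-plane. Each has order less than one and is bounded on the real line, so each is bounded. By Cauchy's estimates, $g_1$ is a polynomial of degree at most one.

Thus $G_P$ is constant, with value $f_P(0)^3>0$, and $f_P$ has no complex zeros. As in the proof of Cramér's decomposition theorem, Hadamard's factorization shows that $f_P$ is the exponential of a polynomial of degree at most two. It is therefore a normal density. Dividing characteristic functions shows that $P$ is normal, possibly with variance zero.

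Both populations are now laws of $(\mu,\sigma^2)$ on $\mathbb R\times[0,\infty)$. The characteristic function of $(Z_1,Z_2)$ at $(s_1,s_2)$ is
$$E\,e^{ia\mu-b\sigma^2/2},\qquad a=s_1+s_2,\quad b=s_1^2+s_2^2.$$
The two populations therefore give the same value of this transform for every real $a$ and every $b\ge a^2/2$. Uniqueness of the Laplace transform in $b$, followed by uniqueness of the Fourier transform in $a$, gives $\Lambda'=\Lambda$.

*Proof of (ii).* Put $P_u=(1-u)N(-1,1)+uN(1,4)$. The ratio of the first normal density to the second is bounded. Hence $P_u$ is a probability law for $0\le u\le1+\eta$, for some $\eta>0$. Its mean is $2u-1$. Let
$$\Lambda=\pi_0\,\delta_{N(0,1)}+\tfrac12(1-\pi_0)(\delta_{P_0}+\delta_{P_1}).$$

The third divided difference at the points $0,\frac12,1,1+\eta$ is a signed measure that annihilates quadratic polynomials. Its weights have signs $-,+,-,+$. Add a small positive multiple of its image under $u\mapsto P_u$ to $\Lambda$. The result is a population $\Lambda'$.

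Since $P_u^2$ is quadratic in $u$, we have $M_{\Lambda'}=M_\Lambda$ when $n=2$. The null part of $\Lambda'$ is that of $\Lambda$ together with an atom at $P_{1/2}$. Hence $v_{\Lambda'}(t)>v_\Lambda(t)$ for all $t$. ∎

### A.7. Proof of Theorem 2.5

Part (i) follows from Lemma A.1 and from Theorem 2.2(iii) at $t=0$.

For (ii), put $q(P)=\int h\,dP^d$. The ratio equals
$$\Big(\int\mu q\,d\Lambda\Big)^2\Big/\int\mu^2q^2\,d\Lambda .$$
Since $\mu q$ vanishes on the nulls, the Cauchy–Schwarz inequality bounds it by $\pi_1$.

Now suppose the model is $d$-identifiable. By (A.1), the function $\mu^{-1}1\{|\mu|>\varepsilon\}$ lies in $\mathcal V$. Hence there are real $q_j\in\mathcal Q_d$ with $\mu q_j\to1\{|\mu|>\varepsilon\}$ in $L^2(\Lambda)$. The supremum is therefore at least $\Lambda\{|\mu|>\varepsilon\}$. Let $\varepsilon\downarrow0$. ∎

### A.8. Proof of Theorem 2.6

The population $\Lambda_m$ satisfies the extra restriction on $\mathcal C_m$. Lemma A.1 and the proofs of Theorem 2.2(i) and (iii) therefore remain valid.

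We first bound $v_m$ from below. Choose $\eta>0$ so that the open set $O=\{P:P(\eta<|x|<1/\eta)>1/2\}$ has $\Lambda(O)>1-\pi_0/2$. For large $m$, at least $\pi_0m/3$ null laws lie in $O$. For each of them, Hölder's inequality gives
$$\frac12\le\Big(\int|y|^{n-1}f^n\,dy\Big)^{1/n}\Big(\int_{\eta<|y|<1/\eta}\frac{dy}{|y|}\Big)^{1-1/n}.$$
By Lemma A.3, there are $c>0$ and $t_1\ge2n$ such that, for large $m$,
$$t^{n-1}v_m(t)\ge c\qquad\text{for all }t\ge t_1 . \tag{A.5}$$

For fixed $x>0$, let $N_m(x)$ count the nulls with $mv_m(|T_i|)\le x$. Since $v_m$ is continuous, this is a sum of independent indicators with mean $x$ for large $m$. By (A.5) and the upper bound in Lemma A.3, each indicator has probability $O(1/m)$. Thus $N_m(x)$ converges in law to $\mathrm{Poisson}(x)$. On the event $\{\Lambda_m\in\mathcal C_m\}$ we have $V\le N_m(\theta)$, which proves the first assertion.

Suppose now that $\Lambda$ is calibrable. Let $t\ge t_0\ge t_1$. By Lemma A.3, every population $\Lambda'$ whose null laws lie in $\mathcal D_L$ satisfies
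$$|t^{n-1}v_{\Lambda'}(t)-t_0^{n-1}v_{\Lambda'}(t_0)|\le 2C/t_0 .$$
Together with (A.5), this shows that almost surely, for large $m$ and all $t\ge t_0$,
$$0\le\frac{\hat v(t)}{v_m(t)}-1\le\frac{t_0^{n-1}\{\hat v(t_0)-v_m(t_0)\}+4C/t_0}{c}.$$
On $[0,t_0]$, the difference $\hat v-v_m$ tends to zero uniformly, and $v_m\ge c\,t_0^{1-n}$. Letting $m\to\infty$ and then $t_0\to\infty$ proves (2.3).

For each $\varepsilon>0$, we therefore have $N_m(\theta/(1+\varepsilon))\le V\le N_m(\theta)$ eventually. Hence $\Pr(V\ge k)\to\gamma$. ∎

### A.9. Proof of Theorem 2.7

By Hoeffding's inequality, the number of null rows in a fixed set $A$ exceeds $mv_m(A)+\sqrt{2m\log m}$ with probability at most $m^{-4}$. A union bound over $A_1,\dots,A_m$ and Lemma A.1 prove the first claim. In particular, almost surely $\mathrm{FDP}\le\alpha$ for all large $m$.

If $\Lambda$ is calibrable, Theorem 2.2(i) shows that each $A_j$ with $v(A_j)<\alpha M(A_j)$ eventually satisfies (2.4). The $A_j$ approximate every Borel set in $M$-measure, and $v\le M$. Hence, almost surely,
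$$\liminf R/m\ge M(A')\qquad\text{for every Borel }A'\text{ with }v(A')<\alpha M(A'). \tag{A.6}$$

If $\pi_0<\alpha$, take $A'=\mathbb R^n$. Then $R/m\to1$ and $(R-V)/m\to\pi_1$, which suffices.

Otherwise, let $v(A)<\alpha M(A)$ and $\varepsilon>0$. As a growing ball is added to $A$, the ratio $v/M$ varies continuously and tends to $\pi_0\ge\alpha$. So some $A'\supset A$ has this ratio in $(\alpha-\varepsilon,\alpha)$. By (A.6),
$$\liminf\frac{R-V}m\ge(1-\alpha)M(A')\ge\frac{1-\alpha}{1-\alpha+\varepsilon}\{M(A)-v(A)\}.$$
Let $\varepsilon\downarrow0$. ∎

### A.10. Proof of Theorem 3.1

On $\mathcal P\times\mathcal P$, the difference of means is continuous, and sets with bounded second moments are compact. The regions $\{|T^*|\ge t\}$ are closed and have Lebesgue-null boundaries. They have positive probability whenever $P$ and $Q$ have densities. Lemmas A.1 and A.2, and the proofs of Theorems 2.1, 2.2, 2.5(i) and 2.7, use no other properties of the one-sample setting.

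For (i), follow Section A.4 with $\mathcal Q_d$ consisting of the functions $\int h\,d(P^d\otimes Q^d)$. In $K_j$, replace $x_1-z$ by $x_1-y_1-z$. The square in (A.2) then uses $2d+2$ observations from each group. In Step 3, let $q'$ depend on the remaining $n_1-d$ and $n_2-d$ observations.

For (ii), let $M_{\Lambda'}=M_\Lambda$. Applying Theorem 2.4(i) to each group shows that $\Lambda'$ is carried by pairs $(N(\mu,\sigma^2),N(\nu,\tau^2))$. Two observations from each group determine
$$E\exp\{ia\mu+ia'\nu-b\sigma^2/2-b'\tau^2/2\}$$
for all real $a,a'$ and all $b\ge a^2/2$, $b'\ge a'^2/2$. Uniqueness of the Laplace and Fourier transforms gives $\Lambda'=\Lambda$. ∎
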